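# Separable effects in continuous time with unmeasured common causes shared within clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable direct and indirect effects are usually identified by assuming that all common causes of the event of interest and the competing event are measured. We study trials with $n$ clusters and $m$ subjects per arm in each cluster, in which the unmeasured common causes are shared within clusters. Their distribution, and the way they act on the hazards, are unrestricted. We first show that the mean of the Kaplan–Meier estimator is, at all sample sizes simultaneously, that of a complete-case average with a random response probability. This gives bounds on the separable effects that require no hazard model. If subjects remain at risk with probability at least $\eta$ in every cluster and arm, the worst-case width of the identified set is exactly $(1-\eta)\{(1-\sqrt\eta)/(1+\sqrt\eta)\}^m$ for the net risk, and between one and three times this number for the separable effects. Suppose instead that the treatment hazard ratios obey a one-sided bound $\Gamma\ge1$ and that the inverse probability of remaining uncensored has bounded mean. Then the worst-case width for the separable effects has order $m^{-2/\Gamma}$, and their minimax estimation error has order $n^{-1/2}+\{m\min(m,\log n)\}^{-1/\Gamma}$. We give a confidence interval that has finite-sample coverage without either set of restrictions, and whose expected length attains this rate for every $\Gamma$.

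## 1 Introduction

A treatment can change the risk of an event directly, or by changing the risk of a competing event. The separable effects of Stensrud et al. (2022) distinguish these mechanisms. Martinussen and Stensrud (2020) formulated them in continuous time and derived an estimator that tolerates misspecification of one cause specific hazard. Their identification argument rests on the dismissible component conditions, which generally fail if the two events have an unmeasured common cause. Neither randomization nor a robust estimator protects against this failure.

As an illustration, suppose that a new catheter is randomized within each of many intensive care units. The event of interest is bloodstream infection, and death is the competing event. Staffing, hygiene and local outbreaks affect both events, vary over time, and may modify the effect of the catheter. Little of this is recorded. An analysis that pools the units is therefore biased for the direct effect. An analysis within each unit removes the common causes, but it is also biased, because small risk sets can become empty. Adding more units reduces neither bias. How much can such a trial reveal about the direct effect?

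Without replication, dependence between competing risks cannot be identified (Tsiatis, 1975; Peterson, 1976). Identification can be restored by structural assumptions such as mixed proportional hazards, combined with covariates or repeated spells (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). For separable and related pathway effects, sensitivity analyses have been based on a specified bias function (Stensrud et al., 2021) or a gamma frailty (Deng et al., 2026).

The closest methods come from other areas. In panel data, bounds on average effects can shrink exponentially with the length of the panel (Chernozhukov et al., 2013), and Davezies et al. (2021) use Chebyshev approximation in the fixed effects logit model. Polynomial approximation and moment matching also determine minimax rates for discrete distributions (Jiao et al., 2015; Wu and Yang, 2016) and binomial mixtures (Vinayak et al., 2019). We use these ideas. They do not apply directly, because the unknown quantity in each of our clusters is a collection of hazard functions, and the target is a product integral of those functions.

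Here we remove this obstacle by an exact reduction to approximation in one variable. We use it to determine how well the separable effects can be identified and estimated in the worst case. To our knowledge, these limits were not previously known for unrestricted cluster-specific hazards. All results assume that the unmeasured common causes are shared within clusters.

Section 2 describes the model. Section 3 gives the reduction and the resulting bounds. Section 4 determines the width of the identified set, and Section 5 treats estimation and confidence intervals. Section 6 adds individual-level covariates, Section 7 gives a numerical illustration, and Section 8 concludes. Proofs are in the Appendix.

## 2 Data structure and notation

We observe $n$ independent and identically distributed clusters over a period $[0,t]$. In each cluster, $m$ subjects are randomized to $A=0$ and $m$ to $A=1$. For each subject we observe the time $\tilde T$ of leaving the risk set, if it is at most $t$, and the reason for leaving. The reason is the event of interest (cause 1), the competing event (cause 2), or censoring.

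Each cluster has an unmeasured variable $U$, with values in an arbitrary measurable space. Given $U$, its subjects are independent. Those in arm $a$ have cause specific hazards $\lambda_j(s|a,U)$, $j\in\{1,2,C\}$, whose integrals $\Lambda_j(s|a,U)$ are finite on $[0,t]$. Nothing else is assumed about $U$ or the hazards, and we call this model $\mathcal P$. Write
$$
y_a(s)=P(\tilde T>s\mid A=a,U),\qquad K_a=e^{-\Lambda_C(t|a,U)} .
$$

### 2.1 Definition of the separable effects

Treatment has two components, $A_Y$ and $A_D$, both equal to $A$ in the trial. We assume the identifiability conditions of Martinussen and Stensrud (2020), with $U$ in place of their measured covariates. In particular, given $U$, the counterfactual hazard of cause 1 depends only on $a_Y$, and that of cause 2 only on $a_D$.

For a fixed pair $(a_Y,a_D)$, put
$$
S(s)=e^{-\Lambda_1(s|a_Y,U)-\Lambda_2(s|a_D,U)},
$$
$$
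p_0=S(t),\qquad p_1=\int_0^tS(s)\,d\Lambda_1(s|a_Y,U),\qquad p_2=\int_0^tS(s)\,d\Lambda_2(s|a_D,U).
$$
These are the conditional probabilities of the three possible states at time $t$ under the intervention $(a_Y,a_D)$. We write $T^*$ for the counterfactual event time, which has conditional survival function $S$. The counterfactual risk is $P_1(t,a_Y,a_D)=E(p_1)$.

Throughout, $\psi$ denotes any one of
$$
P_1(t,0,1),\qquad P_1(t,1,1)-P_1(t,0,1),\qquad P_1(t,0,1)-P_1(t,0,0).
$$
The second is a separable direct effect and the third a separable indirect effect. The other pair of effects is obtained by relabelling the arms. We also consider the net risk $\nu=E\{1-e^{-\Lambda_1(t|0,U)}\}$.

### 2.2 Worst-case width

For a submodel $\mathcal Q\subset\mathcal P$, define
$$
\omega_m(\psi,\mathcal Q)=\sup|\psi(P)-\psi(Q)|,
$$
where the supremum is over $P,Q\in\mathcal Q$ that give the same distribution to the observed data of a cluster. This is the largest diameter of an identified set, and so measures the uncertainty that can remain with infinitely many clusters.

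## 3 The Kaplan–Meier estimator in small samples and bounds on the separable effects

### 3.1 An exact representation

Consider $k$ independent and identically distributed subjects who can leave the risk set by an *event* or by a *removal*, both with integrable hazards. Fix a time $s$. Let $\Lambda(s)$ be the cumulative event hazard and $y$ the probability of being at risk after $s$.

Let $\hat S_k(s)$ be the Kaplan–Meier estimator of $e^{-\Lambda(s)}$, held constant once the risk set is empty. Let $G_k(s)$ be the version of Efron (1967), which is then set to zero. By convention $\hat S_0=1$, $G_0=0$ and $0^0=1$.

**Theorem 1.** *There is a random variable $X\in[y,1]$, whose law does not depend on $k$, such that $E(y/X)=e^{-\Lambda(s)}$ and, for every $k\ge0$,*
$$
E\,G_k(s)=E\Big[\frac yX\{1-(1-X)^k\}\Big],\qquad E\{\hat S_k(s)-G_k(s)\}=E(1-X)^k. \tag{1}
$$

If all removals precede all events, then (1) holds with $X$ equal to the probability of escaping removal. The Kaplan–Meier estimator is then a complete-case average. Theorem 1 says that every interleaving of events and removals produces the same means as a mixture of such simple cases. In particular,
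$$
E\,\hat S_k(s)-e^{-\Lambda(s)}=E\{(1-y/X)(1-X)^k\}, \tag{2}
$$
so the bias is a completely monotone function of the sample size. Other formulas and bounds for this bias are given by Gill (1980), Zhou (1988) and Stute (1994). Theorem 1 was suggested by the Markov–Krein correspondence (Kerov, 1998), but our proof is direct.

### 3.2 Bounds

Fix $(a_Y,a_D)$, and let $\mathcal A=\{a_Y,a_D\}$, a set of one or two arms. In arm $a$, count cause 1 as an event if $a=a_Y$, and cause 2 as an event if $a=a_D$. Every other exit is a removal.

For $\mathbf k=(k_a)_{a\in\mathcal A}$, use the first $k_a$ subjects in arm $a$ of a cluster. Let $Y_a$ be their number at risk, $N_{j,a}$ their counting process for cause $j$, and $G_{a,k_a}$ their Efron estimator. With $G=\prod_{a\in\mathcal A}G_{a,k_a}$ and $0/0=0$, define
$$
Z_0^{\mathbf k}=G(t),\qquad
Z_1^{\mathbf k}=\int_0^tG(s-)\frac{dN_{1,a_Y}(s)}{Y_{a_Y}(s)},\qquad
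Z_2^{\mathbf k}=\int_0^tG(s-)\frac{dN_{2,a_D}(s)}{Y_{a_D}(s)} .
$$
These are Aalen–Johansen estimators of $p_0,p_1,p_2$, stopped when a risk set becomes empty. They are nonnegative, and their sum is at most one.

We combine different subsample sizes, as in the generalized jackknife (Schucany et al., 1971). Call a polynomial
$$
r(x)=\sum_{k=0}^mc_k(1-x)^k
$$
a *filter* if $r(0)=1$ and $0\le r\le1$ on $[0,1]$. Put $\bar r(x)=\max_{x\le v\le1}r(v)$ and
$$
Z_j=\sum_{\mathbf k}\Big(\prod_{a\in\mathcal A}c_{k_a}\Big)Z_j^{\mathbf k},\qquad Z^-=Z_1,\qquad Z^+=1-Z_0-Z_2 .
$$

**Theorem 2.** *For every filter and every $P\in\mathcal P$,*
$$
EZ^-\le P_1(t,a_Y,a_D)\le EZ^+,\qquad
E(Z^+-Z^-)\le\sum_{a\in\mathcal A}E\,\bar r\{y_a(T^*\wedge t)\}. \tag{3}
$$

The coefficients $c_k$ may have either sign. It is Theorem 1 that fixes the direction of the bias.

When $\psi$ is a difference of two risks, $Z^-$ will denote the lower statistic for the first risk minus the upper statistic for the second, and $Z^+$ the reverse combination. Thus $EZ^-\le\psi\le EZ^+$ in all cases.

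## 4 The width of the identified set

### 4.1 At-risk probabilities bounded away from zero

For $0<\eta<1$, let $\mathcal P_\eta$ be the submodel in which $y_a(t)\ge\eta$ almost surely in both arms. Put
$$
\rho=\frac{1-\sqrt\eta}{1+\sqrt\eta},\qquad \Delta_m(\eta)=(1-\eta)\rho^m .
$$

**Theorem 3.** *For every $m\ge1$,*
$$
\omega_m(\nu,\mathcal P_\eta)=\Delta_m(\eta),\qquad
\Delta_m(\eta)\le\omega_m(\psi,\mathcal P_\eta)\le3\Delta_m(\eta).
$$
*For $\psi=P_1(t,0,1)$, the factor 3 can be replaced by 2. The lower bounds hold even without censoring.*

Thus no finite cluster size identifies the separable effects throughout $\mathcal P_\eta$. However, the uncertainty falls geometrically with $m$. For small $\eta$ it falls on the scale $m\asymp\eta^{-1/2}$, although $m\asymp\eta^{-1}$ subjects may be needed before one can expect to observe a survivor.

### 4.2 No lower bound on the at-risk probabilities

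An unrestricted common cause may make early failure nearly certain in some clusters. To allow this, we restrict only treatment contrasts and censoring. For $\Gamma\ge1$ and $\kappa\ge1$, let $\mathcal P_{\Gamma,\kappa}$ be the submodel in which, almost surely and for all $s\le t$,
$$
\lambda_1(s|1,U)\le\Gamma\lambda_1(s|0,U),\qquad \lambda_2(s|0,U)\le\Gamma\lambda_2(s|1,U), \tag{4}
$$
and $E(1/K_a)\le\kappa$ for $a=0,1$. The hazards may be arbitrarily large and need not be proportional. When $\Gamma=1$, condition (4) is qualitative: treatment does not raise the hazard of the event of interest, and does not lower that of the competing event.

Let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$. For $1\le\ell\le\lceil m/2\rceil$, put $J=\lfloor m/(2\ell-1)\rfloor$ and
$$
f_\ell(v)=\frac{1-\mathcal T_\ell(1-2v)}{2\ell^2v},\qquad
r(x)=(1-x)^J\,\big[f_\ell\{1-(1-x)^J\}\big]^2. \tag{5}
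$$
We show in the Appendix that $r$ is a filter.

**Theorem 4.** *For all $m,\Gamma,\kappa\ge1$,*
$$
\tfrac1{10}(m+1)^{-2/\Gamma}\le\omega_m(\psi,\mathcal P_{\Gamma,\kappa})\le6\,(4\kappa/m^2)^{1/\Gamma}.
$$
*With the filter (5) and $\ell=\lceil m/2\rceil$, the right-hand side also bounds $E(Z^+-Z^-)$ throughout $\mathcal P_{\Gamma,\kappa}$.*

For comparison, the stopped Aalen–Johansen estimator of $P_1(t,0,1)$ based on the whole cluster can have bias of order $m^{-1/\Gamma}$ (Appendix A.4). The bounds therefore reach a worst-case accuracy for which that estimator needs clusters with order $m^2$ subjects.

## 5 Estimation and confidence intervals

Filters of high degree reduce bias but have large coefficients. To balance the two, use (5) with
$$
\ell=\min\{\lceil m/2\rceil,\ 1+\lfloor(\log n)/120\rfloor\},\qquad B=6^{4(\ell-1)}. \tag{6}
$$
Let $\bar Z^\pm$ and $V^\pm$ be the sample means and unbiased sample variances of $Z^\pm$ over the clusters. Define
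$$
\hat\psi=\bar Z^-,\qquad I_n=[\bar Z^--e^-,\ \bar Z^++e^+],
$$
where
$$
e^\pm=\Big\{\frac{2V^\pm\log(4/\alpha)}{n}\Big\}^{1/2}+\frac{28B\log(4/\alpha)}{3(n-1)} .
$$
The interval is empty if its endpoints are reversed. Neither procedure uses $\Gamma$ or $\kappa$.

**Theorem 5.** *Let $n\ge2$, $m\ge1$ and $0<\alpha\le1/4$, and put*
$$
R_{n,m}=n^{-1/2}+\{m\min(m,\log n)\}^{-1/\Gamma}.
$$
*The following hold, with constants $c,C>0$ that depend only on $\Gamma,\kappa,\alpha$.*

*(a) For every $P$ in the unrestricted model $\mathcal P$, $P(\psi\in I_n)\ge1-\alpha$.*

*(b) For every $P\in\mathcal P_{\Gamma,\kappa}$, the root mean squared error of $\hat\psi$ and the expected length of $I_n$ are at most $CR_{n,m}$.*

*(c) Every estimator has mean absolute error at least $cR_{n,m}$ at some $P\in\mathcal P_{\Gamma,\kappa}$. Every interval with coverage at least $1-\alpha$ throughout $\mathcal P_{\Gamma,\kappa}$ has expected length at least $cR_{n,m}$ at some such $P$.*

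An analyst therefore need not specify $\Gamma$. The interval is valid whether or not (4) holds, and knowing $\Gamma$ and $\kappa$ would improve its worst-case length by at most a constant factor.

The theorem also informs design. Without censoring, the total effect can be estimated at rate $n^{-1/2}$ from pairs. For the separable effects, that rate is attainable uniformly over $\mathcal P_{\Gamma,\kappa}$ if and only if $m$ is at least of order $n^{\Gamma/2}/\log n$.

## 6 Individual-level covariates

Suppose that each subject also has a measured baseline covariate $W$ with $d$ levels, and that the identifiability conditions hold given $(W,U)$. Subjects remain independent given $U$, and identically distributed within arms. The law $\pi(w|U)$ of $W$ is the same in both arms but is otherwise arbitrary. The target now averages over $(W,U)$. We define $\mathcal P_{\Gamma,\kappa}$ by imposing the conditions of Section 4.2 at each level $w$.

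Set aside one subject per arm, and let $W^*$ be the covariate of the subject set aside in arm 0. Compute $Z^\pm$ from the other $m-1$ subjects per arm, treating those with $W\ne W^*$ as censored before follow-up begins.

**Corollary 6.** *For $m\ge2$, these statistics satisfy $EZ^-\le\psi\le EZ^+$. Theorem 4 holds with upper bound $6\{4d\kappa/(m-1)^2\}^{1/\Gamma}$, and Theorem 5 holds with constants that may also depend on $d$.*

Hence, for fixed $\Gamma$ and $\kappa$, the identified set shrinks to a point whenever $d=o(m^2)$. This allows many more covariate levels than there are subjects in a cluster.

## 7 Numerical illustration

By (2), the within-cluster Kaplan–Meier estimator underestimates the net risk. Over $\mathcal P_\eta$, its largest bias is
$$
\max_{\eta\le x\le1}(1-\eta/x)(1-x)^m .
$$
Allowing for this bias gives bounds of that width. Table 1 compares it with the optimal width in Theorem 3. The entries are evaluated from the two formulas.

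**Table 1.** Worst-case width of population bounds on the net risk.

| $\eta$ | Method | $m=2$ | $m=5$ | $m=10$ |
|---|---|---|---|---|
| 0.25 | Kaplan–Meier | 0.136 | 0.033 | 0.0047 |
| 0.25 | Optimal | 0.083 | 0.0031 | 0.000013 |
| 0.04 | Kaplan–Meier | 0.530 | 0.356 | 0.218 |
| 0.04 | Optimal | 0.427 | 0.126 | 0.017 |

For example, take five subjects per arm and $\eta=0.25$. The population distribution of the data then confines each separable effect to an interval shorter than one percentage point, whatever the form of the shared common causes.

## 8 Concluding Remarks

Replication within clusters can substitute for measuring shared common causes, and Theorems 3–5 quantify how far it can do so. The results need no model for how these causes act over time. Theorem 1 also applies to ordinary censored survival data.

There are three limitations. First, unmeasured common causes that vary between members of a cluster are not covered. Second, the optimality statements concern the worst case, and the identified set at a particular distribution may be smaller than our bounds. Third, the constants in (6) were chosen to give a short proof and are too conservative for routine use. Theorem 2 holds for every filter, so there is room to choose filters with better finite-sample performance.

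## References

Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. R. Stat. Soc. B* 65, 701–710.

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Deng, Y., Wei, H., Zeng, D., Song, R. and Zhou, X.-H. (2026). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4, 831–853.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematisch Centrum.

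Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2835–2885.

Kerov, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2* 181, 35–83.

Martinussen, T. and Stensrud, M. J. (2020). Estimation of separable direct and indirect effects in continuous time. arXiv:2008.13126.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proc. COLT*.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci.* 73, 11–13.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 524–533.

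Stensrud, M. J., Hernán, M. A., Tchetgen Tchetgen, E. J., Robins, J. M., Didelez, V. and Young, J. G. (2021). A generalized theory of separable effects in competing event settings. *Lifetime Data Anal.* 27, 588–631.

Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *J. Amer. Statist. Assoc.* 117, 175–183.

Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scand. J. Statist.* 21, 475–484.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci.* 72, 20–22.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proc. ICML*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.

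Zhou, M. (1988). Two-sided bias bound of the Kaplan–Meier estimator. *Probab. Theory Related Fields* 79, 165–173.

## Appendix

### A.1 Proof of Theorem 1

Suppose first that $[0,s]$ consists of finitely many phases, each allowing only events or only removals. We use induction, adding one phase at the *beginning* of follow-up. With no phases, take $y=X=1$. The case $k=0$ of (1) holds for any $X$, so assume $k\ge1$.

Let the claim hold for a given sequence of phases, with at-risk probability $y$ and variable $X$. Write $g_k$ and $u_k$ for the two left-hand sides in (1). Add an initial phase that each subject survives with probability $p\in(0,1)$. The number of survivors is $M\sim\mathrm{Bin}(k,p)$, and the new at-risk probability is $py$.

*Removal phase.* The target $e^{-\Lambda(s)}$ is unchanged, and the new means are $Eg_M$ and $Eu_M$. Since $E(1-x)^M=(1-px)^k$, the claim holds with $X'=pX$.

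*Event phase.* The target is multiplied by $p$, and both estimators acquire the factor $M/k$. For any sequence $(h_i)$,
$$
E\{(M/k)h_M\}=p\,Eh_{1+M'},\qquad M'\sim\mathrm{Bin}(k-1,p).
$$
The new means are therefore
$$
E\Big[\frac{py}X\{1-(1-X)(1-pX)^{k-1}\}\Big]
\quad\text{and}\quad
E\{p(1-X)(1-pX)^{k-1}\}.
$$
Given $X=x$, let $X'=px$ with probability $\theta=p(1-x)/(1-px)\in[0,1]$, and let $X'=1$ otherwise. Then $X'\in[py,1]$. Conditionally on $X=x$,
$$
E\frac{py}{X'}=\theta\frac yx+(1-\theta)py=\frac{py}x,
\qquad
E(1-X')^k=p(1-x)(1-px)^{k-1},
$$
$$
E\Big\{\frac{py}{X'}(1-X')^k\Big\}=\frac{py}x(1-x)(1-px)^{k-1}.
$$
These three identities complete the induction.

For general hazards, represent each observation as the minimum of independent latent event and removal times. Partition $[0,s]$ into intervals. In each interval, map latent event times affinely onto its first half and latent removal times onto its second half. This gives a model with finitely many phases and the same $y$ and $\Lambda(s)$.

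Both estimators are unchanged unless two of the $2k$ latent times fall in the same interval. For each $k$, the probability of this tends to zero with the mesh. The associated laws of $X$ are supported on the compact set $[y,1]$, where $y>0$, so a subsequence converges weakly. All functions of $X$ in the theorem are continuous on this set, and the limit law satisfies the identities for every $k$. ∎

### A.2 Proof of Theorem 2

Condition on $U$. Let $S_a$ be the exponential of minus the cumulative event hazard in arm $a$, with events defined as in Section 3.2. Then $S=\prod_{a\in\mathcal A}S_a$.

Apply Theorem 1 in arm $a$ at time $s$. Weighting the law of $X$ by $y_a(s)/\{XS_a(s)\}$ gives a probability measure $\mu_{a,s}$ on $[y_a(s),1]$ such that
$$
w_{a,k}(s):=\frac{EG_{a,k}(s)}{S_a(s)}=1-\int(1-x)^k\,d\mu_{a,s}(x).
$$
The process $N_{j,a}$ has intensity $Y_a\lambda_j(\cdot|a,U)$, the arms are independent, and $G(s-)=0$ once a risk set is empty. Hence
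$$
EZ_1^{\mathbf k}=\int_0^t\prod_aw_{a,k_a}(s)\,S(s)\,d\Lambda_1(s|a_Y,U).
$$
The analogous formula holds for cause 2, and $EZ_0^{\mathbf k}=S(t)\prod_aw_{a,k_a}(t)$. If $D_j$ indicates that the counterfactual state at $t$ is $j$, these formulas read
$$
EZ_j^{\mathbf k}=E\Big\{D_j\prod_aw_{a,k_a}(T^*\wedge t)\Big\}. \tag{7}
$$
Since $\sum_kc_k=1$,
$$
r_a(s):=1-\sum_kc_kw_{a,k}(s)=\int r\,d\mu_{a,s}\in[0,\bar r\{y_a(s)\}]\subset[0,1].
$$
Summing (7) gives
$$
EZ_j=E\Big[D_j\prod_a\{1-r_a(T^*\wedge t)\}\Big]\le p_j. \tag{8}
$$
As $p_0+p_1+p_2=1$, it follows that $EZ^-\le p_1\le EZ^+$. Moreover,
$$
E(Z^+-Z^-)=1-E\prod_a\{1-r_a(T^*\wedge t)\}\le\sum_aE\,r_a(T^*\wedge t).
$$
Averaging over $U$ proves (3). ∎

### A.3 Proof of Theorem 3

The following lemma is a form of Chebyshev's best approximation to a simple pole (see Achieser, 1956). We include its proof.

**Lemma A.** *For $m\ge1$ and $0<\eta<1$, there is a filter with*
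$$
0\le(1-\eta/x)r(x)\le\Delta_m(\eta)\quad\text{on }[\eta,1].
$$
*There are also two probability measures on $[\eta,1]$ with equal moments up to order $m$, under which the means of $\eta/x$ differ by $\Delta_m(\eta)$.*

*Proof.* Let $\xi=\{(1-x)/(1-\eta)\}^{1/2}$, and define
$$
r(x)=\rho^mH(\xi)^2,\qquad H(\xi)=\mathcal T_m(\xi)+\sqrt\eta\,\xi\,\mathcal T_m'(\xi)/m .
$$
Since $H$ is even or odd, $r$ is a polynomial of degree $m$ in $x$. At $x=0$ we have $\xi=\cosh v$ with $\tanh v=\sqrt\eta$. There $H=e^{mv}=\rho^{-m/2}$, so $r(0)=1$. Also, $|H|\le H(1)$ on $[0,1]$, and $H$ is increasing on $[1,\infty)$. Thus $r$ is a filter.

For $x\in[\eta,1]$, write $\xi=\cos\vartheta$ with $0\le\vartheta\le\pi/2$, so that $x=\sin^2\vartheta+\eta\cos^2\vartheta$. Define $\chi\in[0,\pi/2]$ by $\sin\chi=x^{-1/2}\sin\vartheta$. Then
$$
g(x):=(1-\eta/x)r(x)
=\Delta_m(\eta)\frac{(\sin\vartheta\cos m\vartheta+\sqrt\eta\cos\vartheta\sin m\vartheta)^2}{x}
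=\Delta_m(\eta)\sin^2(m\vartheta+\chi).
$$
This proves the first claim.

The angle $m\vartheta+\chi$ increases from $0$ to $(m+1)\pi/2$. Hence $g$ alternates between $0$ and $\Delta_m(\eta)$ at points $x_0<\dots<x_{m+1}$. The divided-difference weights $1/\prod_{j\ne i}(x_i-x_j)$ alternate in sign and annihilate polynomials of degree at most $m$. Their normalized positive and negative parts are probability measures with equal moments up to order $m$. The means of $g$ under them differ by $\Delta_m(\eta)$. The same holds for $\eta/x$, because $g(x)+\eta/x$ is a polynomial of degree at most $m$. ∎

*Upper bounds.* Write $\Delta=\Delta_m(\eta)$, use the filter of Lemma A, and condition on $U$. Put $\tilde S_a=\sum_kc_k\hat S_{a,k}$ and $F_a=1-S_a$. The compensator calculation in A.2 gives $1-E\tilde S_a(s)=\int_0^s(1-r_a)\,dF_a$. Together with (2), this shows that
$$
b_a(s):=E\tilde S_a(s)-S_a(s)=\int_0^sr_a\,dF_a
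=E\big[\{1-y_a(s)/X\}r(X)\big]\in[0,\Delta], \tag{9}
$$
since $X\ge y_a(s)\ge\eta$.

Take $(a_Y,a_D)=(0,1)$. By (9), the bias of $1-\tilde S_0(t)$ for the net risk lies in $[-\Delta,0]$. Two observationally equivalent laws give this statistic the same mean, so $\omega_m(\nu,\mathcal P_\eta)\le\Delta$.

Next, $p_1=\int_0^tS_1\,dF_0$. Independence of the arms gives
$$
E\Big\{-\int_0^t\tilde S_1(s-)\,d\tilde S_0(s)\Big\}-p_1
=\int_0^tb_1(1-r_0)\,dF_0-\int_0^tS_1r_0\,dF_0 .
$$
Both integrals lie in $[0,\Delta]$, so the width for $P_1(t,0,1)$ is at most $2\Delta$.

For $a_Y=a_D=a$, (8) and (9) give $0\le p_1-EZ_1\le\int_0^tr_a\,dF_a\le\Delta$. The width for $P_1(t,a,a)$ is thus at most $\Delta$, and that for either separable effect is at most $3\Delta$.

*Lower bounds.* For $0<\varepsilon\le x\le1$, let $Q_x$ be the following law for a subject in arm 0, with no censoring:

- with probability $1-x$, cause 2 occurs at a uniform time in $[0,t/2]$;
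- with probability $x-\varepsilon$, cause 1 occurs at a uniform time in $(t/2,t]$;
- with probability $\varepsilon$, no event occurs.

In arm 1, use a law that does not depend on $x$ and allows only cause 2, on $[0,t/2]$. Let $z$ be its survival probability. Any such hazards arise from a causal model satisfying Section 2.1: given $U$, use independent latent times for the two causes, governed by $a_Y$ and $a_D$ respectively.

Given $U=x$, the net risk is $1-\varepsilon/x$, and
$$
p_1=\begin{cases}
z(1-\varepsilon/x),&(a_Y,a_D)=(0,1),\\
x-\varepsilon,&(a_Y,a_D)=(0,0),\\
0,&(a_Y,a_D)=(1,1).
\end{cases} \tag{10}
$$
The law $Q_x$ is affine in $x$. The distribution of a cluster therefore depends on the law of $U$ only through its first $m$ moments.

Take $\varepsilon=\eta$ and $z=1$, and give $U$ the two laws in Lemma A. The resulting models belong to $\mathcal P_\eta$ and are observationally equivalent. By (10), their values of $\nu$, and of each $\psi$, differ by $\Delta$. ∎

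### A.4 Proof of Theorem 4

*The filter.* For $v=\sin^2\vartheta$, we have $f_\ell(v)=\sin^2(\ell\vartheta)/(\ell^2\sin^2\vartheta)$. So $f_\ell$ has degree $\ell-1$, satisfies $f_\ell(0)=1$, and obeys
$$
0\le f_\ell(v)\le\min\{1,(\ell^2v)^{-1}\}\quad\text{on }[0,1].
$$
Thus (5) is a filter, of degree $(2\ell-1)J\le m$. Put $u=(1-x)^J\le e^{-Jx}$. Since $u/(1-u)^2\le\{2\sinh(Jx/2)\}^{-2}\le(Jx)^{-2}$,
$$
\bar r(x)\le\min\{1,(\ell^2Jx)^{-2}\}. \tag{11}
$$

*Upper bound.* For each of the pairs $(0,1)$, $(0,0)$ and $(1,1)$, condition (4) and $\Gamma\ge1$ imply
$$
y_a(s)\ge K_aS(s)^\Gamma,\qquad a\in\mathcal A. \tag{12}
$$
Given $U$, the variable $S(T^*\wedge t)$ is stochastically at least as large as a uniform variable on $(0,1)$. By (11) and (12),
$$
E\big[\bar r\{y_a(T^*\wedge t)\}\mid U\big]
\le\int_0^\infty\min\{1,(\ell^2JK_av^\Gamma)^{-2}\}\,dv
\le2(\ell^2JK_a)^{-1/\Gamma}.
$$
Jensen's inequality gives $EK_a^{-1/\Gamma}\le\kappa^{1/\Gamma}$. At most three such terms enter the bound for $\psi$, so
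$$
E(Z^+-Z^-)\le6\{\kappa/(\ell^2J)\}^{1/\Gamma}. \tag{13}
$$
Taking $\ell=\lceil m/2\rceil$ gives the stated bound. It also bounds $\omega_m$, because observationally equivalent laws have the same interval $[EZ^-,EZ^+]$.

*Lower bound.* Use the family in A.3. On $[0,t/2]$, the cause 2 hazard in arm 0 is $(1-x)/\{t/2-(1-x)s\}$, which is largest at $x=\varepsilon$. Give arm 1 this largest hazard divided by $\Gamma$. Then (4) holds, and $z=\varepsilon^{1/\Gamma}$.

For every integer $L\ge1$,
$$
\Delta_L\{(L+1)^{-2}\}=\{1-(L+1)^{-2}\}(1+2/L)^{-L}\ge\tfrac34e^{-2}>\tfrac1{10}. \tag{14}
$$
Apply Lemma A with $\eta=\varepsilon=(m+1)^{-2}$. By (10) and (14), the two observationally equivalent models have values of $\psi$ that differ by at least $(m+1)^{-2/\Gamma}/10$. ∎

The same family justifies the comparison after Theorem 4. For $m\ge2$, take $x=1/m$ and $\varepsilon=x/2$. Then $Z_1^{(m,m)}$ underestimates $p_1$ by $z(1-\varepsilon/x)(1-x)^m\ge(2m)^{-1/\Gamma}/8$.

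### A.5 Proof of Theorem 5

**Part (a).** The zeros of the polynomial $u\mapsto f_\ell(1-u)$ are $\cos^2(\pi i/\ell)$, $1\le i<\ell$, counted with multiplicity. They are nonnegative, so its coefficients alternate in sign. Their absolute values therefore sum to
$$
|f_\ell(2)|\le\frac{1+\mathcal T_\ell(3)}{4\ell^2}\le6^{\ell-1}.
$$
Consequently $\sum_{\mathbf k}\prod_a|c_{k_a}|\le B$, and $|Z^\pm|\le2B$ for each choice of $\psi$.

We use Theorem 4 of Maurer and Pontil (2009). It states that, for $n\ge2$ independent copies of $Z\in[0,1]$ with sample mean $\bar Z$ and unbiased sample variance $V$,
$$
EZ-\bar Z\le\Big\{\frac{2V\log(2/\delta)}n\Big\}^{1/2}+\frac{7\log(2/\delta)}{3(n-1)}
$$
with probability at least $1-\delta$. Apply this to $Z^+$ and $-Z^-$ after rescaling, with $\delta=\alpha/2$. Then $I_n\supset[EZ^-,EZ^+]$ with probability at least $1-\alpha$, and Theorem 2 gives (a).

**Part (b).** Below, $\lesssim$ hides constants that depend only on $\Gamma,\kappa,\alpha$. The filter (5) uses only subsample sizes $k_a\ge J$. We first show that, for such sizes and each of the three intervention pairs,
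$$
E(Z_j^{\mathbf k}-p_j)^2\lesssim J^{-1/(4\Gamma)},\qquad j=0,1,2. \tag{15}
$$

Condition on $U$. Write $a(1)=a_Y$, $a(2)=a_D$ and $\Lambda_i=\Lambda_i(\cdot|a(i),U)$. Let $q_j(s)$ be the counterfactual probability of state $j$ at $t$, given survival to $s$. Then
$$
q_j(0)=p_j,\qquad q_j(t)=I(j=0),\qquad dq_j=-\sum_{i=1}^2\{I(i=j)-q_j\}\,d\Lambda_i .
$$
Let $\tau$ be the first time at which one of the risk sets in use becomes empty, and put $\hat S=\prod_a\hat S_{a,k_a}$. The unassigned mass is
$$
Z_*=1-\sum_jZ_j^{\mathbf k}=\hat S(\tau\wedge t)I(\tau\le t).
$$
Integration by parts for $\hat Sq_j$ on $[0,t\wedge\tau]$ gives
$$
Z_j^{\mathbf k}-p_j
=\sum_{i=1}^2\int_0^tG(s-)\{I(i=j)-q_j(s)\}\Big\{\frac{dN_{i,a(i)}(s)}{Y_{a(i)}(s)}-d\Lambda_i(s)\Big\}-Z_*q_j(\tau\wedge t). \tag{16}
$$
The two martingales in (16) are orthogonal. The second moment of their sum is at most
$$
\sum_i\int_0^tE\{G(s-)/Y_{a(i)}(s)\}\,d\Lambda_i(s).
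$$
We have $0\le G\le1$ and $EG(s-)\le S(s)$. Since $Y_a(s)$ is binomial,
$$
E\frac{I(Y_a>0)}{Y_a}\le E\frac2{Y_a+1}\le\frac2{Jy_a}.
$$
Hölder's inequality with $\beta=1/(4\Gamma)$, followed by (12), yields
$$
E\frac{G(s-)}{Y_a(s)}\le S(s)^{1-\beta}\Big\{\frac2{Jy_a(s)}\Big\}^\beta
\le\Big(\frac2{JK_a}\Big)^\beta S(s)^{1/2}.
$$
Now $\int_0^tS^{1/2}\,d(\Lambda_1+\Lambda_2)\le2$. After averaging over $U$ and using $EK_a^{-\beta}\le\kappa^\beta$, the martingale part of (16) has second moment $\lesssim J^{-\beta}$.

For the last term in (16), use (7), (12) and $w_{a,k_a}\ge1-e^{-Jy_a}$. Unconditionally,
$$
EZ_*^2\le EZ_*\le\sum_aE\int_0^1e^{-JK_av^\Gamma}\,dv\lesssim J^{-1/\Gamma}.
$$
This proves (15).

The weights $\prod_ac_{k_a}$ sum to one, and their absolute values sum to at most $B$. Minkowski's inequality and (15) therefore give
$$
\operatorname{sd}(Z^\pm)\lesssim1+BJ^{-1/(8\Gamma)}.
$$
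Put $h=(\ell^2J)^{-1/\Gamma}$. Since $\ell^2J\ge\ell m/4$, (6) implies $h\lesssim\{m\min(m,\log n)\}^{-1/\Gamma}$. It also implies $B\ell^{1/4}\lesssim n^{1/16}$, because $(4\log6)/120<1/16$. Hence
$$
n^{-1/2}BJ^{-1/(8\Gamma)}
\le B\ell^{1/4}n^{-1/16}\,h^{1/8}(n^{-1/2})^{7/8}
\lesssim h+n^{-1/2}.
$$
Thus $\operatorname{sd}(\bar Z^\pm)\lesssim R_{n,m}$. By (13), the bias of $\hat\psi$ is $\lesssim h$, which proves the bound on its error.

The expected length of $I_n$ is at most
$$
E(Z^+-Z^-)+\operatorname{sd}(\bar Z^+)+\operatorname{sd}(\bar Z^-)+Ee^++Ee^- .
$$
This is $\lesssim R_{n,m}$, since $E(V^\pm)^{1/2}\le\operatorname{sd}(Z^\pm)$ and $B/(n-1)\lesssim n^{-1/2}$.

**Part (c).** Suppose that two models have targets a distance $\zeta$ apart, and that their laws for the full sample are within total variation distance $1/8$. Then every estimator has mean absolute error at least $7\zeta/16$ under one of them. An interval with coverage $1-\alpha$ under both contains both targets with probability at least $1-2\alpha-1/8\ge3/8$ under either. Its expected length is therefore at least $3\zeta/8$. It suffices to construct such a pair for each term of $R_{n,m}$.

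For the second term, put
$$
L=\min(m,1+\lceil\log n\rceil),\qquad b=\frac L{8em},\qquad
\varepsilon=\frac b{(L+1)^2}\ge\frac1{32emL}.
$$
Take the two measures of Lemma A with degree $L$ and $\eta=(L+1)^{-2}$, and rescale them by $b$ to $[\varepsilon,b]$. Use them as laws of $U=x$ in the family of A.4. By (10) and (14), the targets differ by at least
$$
\varepsilon^{1/\Gamma}/10\gtrsim\{m\min(m,\log n)\}^{-1/\Gamma}.
$$

If $L=m$, the observed laws coincide. Otherwise write $Q_x=Q_\varepsilon+(x-\varepsilon)\sigma$, where the signed measure $\sigma$ has $L_1$ norm 2. Expand $Q_x^{\otimes m}$ in powers of $x-\varepsilon$. Terms of degree at most $L$ cancel between the two mixtures. The $L_1$ distance between the laws of one cluster is thus at most
$$
\sum_{k>L}\binom mk(2b)^k\le\sum_{k>L}\Big(\frac{2emb}k\Big)^k\le4^{-L}.
$$
For $n$ clusters, the total variation distance is at most $n4^{-L}/2\le1/8$.

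For the first term, use two types of cluster. The first has no events. The second is the member of the family in A.4 with $x=1$ and $\varepsilon=1/4$. By (10), each $\psi$ is zero for the first type and a nonzero constant, depending only on $\Gamma$, for the second. Give the second type probability $1/2$ in one model and $1/2+1/(16\sqrt n)$ in the other. The targets differ by a constant times $n^{-1/2}$. Even if the types were observed, the Kullback–Leibler divergence of the second sample law from the first would be at most $1/64$. By Pinsker's inequality, the total variation distance is less than $1/8$. ∎

### A.6 Proof of Corollary 6

Add an artificial period before time zero. In that period, censor the subjects with $W\ne W^*$ at independent uniform times. These times do not affect $Z^\pm$.

Given $U'=(U,W^*)$, the remaining data follow the model of Section 2 with $m-1$ subjects per arm. The event hazards are $\lambda_j(s|a,W^*,U)$, so the target is unchanged, and (4) is preserved. If $K_a(w,U)$ denotes the original probability of remaining uncensored, the new probability is $\pi(W^*|U)K_a(W^*,U)$. Moreover,
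$$
E\frac1{\pi(W^*|U)K_a(W^*,U)}\le\sum_{w=1}^dE\frac1{K_a(w,U)}\le d\kappa .
$$
The validity statements and upper bounds now follow with $(m-1,d\kappa)$ in place of $(m,\kappa)$. The lower bounds follow by taking $W$ constant. ∎
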